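# One Toll per Hidden Dimension: The Exact Minimax Regret of Differentially Private Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the minimax regret of differentially private stochastic and linear bandits with bounded rewards, up to a factor $1+o(1)$, in terms of the minimax regret without privacy. For every finite action set spanning $\mathbb R^d$, $d\ge2$, it equals

$$\max_{G}\big\{\,\text{non-private minimax regret on }G\;+\;(d-\dim\operatorname{span}G)\,L\,\big\},$$

where $G$ ranges over the faces of the action set. Privacy enters only through the *toll* $L$. The toll is $\log(\epsilon T)/\epsilon$ under $\epsilon$-global Differential Privacy (DP), and we also identify it for approximate and concentrated DP. For $K$-armed bandits under $\epsilon$-global DP, we allow $K$ to grow almost linearly with the horizon $T$. The formula reveals a *sharp phase transition*: with a fixed number of arms, privacy is asymptotically free exactly above a critical budget, although its cost and the cost of learning have the same order there. It also shows that there are not just two hardness regimes. Their number grows without bound with $K$.

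## 1 Introduction

A bandit algorithm chooses an action in each of $T$ rounds and observes only the reward of that action. Its regret is the expected reward it loses relative to the best action. When rewards come from patients or customers, later actions can disclose them. Global DP requires the law of the whole action sequence to be insensitive to any single reward.

Azize and Basu (2022) proved that every $\epsilon$-global DP policy has worst-case regret $\Omega(\max\{\sqrt{KT},K/\epsilon\})$, and gave an analogue for linear bandits. They interpreted the two terms as two regimes, with privacy being free in one of them. Upper bounds, on the other hand, are *sums* of a learning term and a privacy term. A sum and a maximum agree up to a factor of two, so no bound on rates can decide whether a true transition exists.

**Example 1.** A long trial compares two treatments. Suppose that privately ruling out a clearly inferior treatment costs 90% of the non-private minimax regret. Bounds on rates cannot tell whether the private minimax regret is $1$, $1.4$ or $1.9$ times the non-private one. We show that the ratio tends to $1$.

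This raises two questions.

1. *What exactly is the minimax regret under DP, and when does it equal the non-private one?*
2. *How can a private policy attain it, when optimal non-private policies have no known explicit form?*

**Our Contributions.**

1. *Exact hardness.* Theorem 1 answers the first question for all finite linear action sets, under pure, approximate and concentrated DP. Theorem 2 treats a growing number of arms. Corollary 1 locates the transition. For minimax regret with bounded rewards, these results close the multiplicative gap that Azize and Basu (2022) left open.

2. *Algorithm design.* Our policy descends through the faces of the action set and pays one toll for each dimension it discards. On the final face, it runs an optimal non-private policy on private synthetic rewards.

3. *Technical tools.* The lower bound assigns separated scales to a chain of faces. This forces all the tolls, and the full learning cost of the smallest face, to be paid in a single environment.

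**Related Works: Lower Bounds.** Shariff and Sheffet (2018) introduced the term $K\log(T)/\epsilon$. Azize et al. (2025) found the exact coefficient of $\log T$ for a *fixed* Bernoulli instance and a *fixed* $\epsilon$. Their result does not address minimax regret, whose transition occurs when the gaps and $\epsilon$ both vanish with $T$.

Approximate and concentrated DP are studied by Wang and Zhu (2024) and Azize and Basu (2024). For bounded rewards, Luu (2026, Theorem 4) proves the bound $\frac1{128}\min\{T,\sqrt{KT}+K/\epsilon\}$ and reports that a preprint of Dewasurendra states a sharper rate under pure DP. We know that preprint only through this report, and do not claim the order of magnitude of the $K$-armed regret as new. To our knowledge, all earlier minimax results leave at least a constant factor open.

**Related Works: Algorithms.** The policies of Sajed and Sheffet (2019) and Azize and Basu (2022) have regret $O(\sqrt{KT\log T}+K\log(T)/\epsilon)$. For linear bandits in fixed dimension, Hanna et al. (2022) obtain $O(\sqrt{T\log T}+\log^2(T)/\epsilon)$. Like these works, we add noise to statistics of disjoint episodes. We also borrow the following ideas:

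- guessing before verifying (Chernoff, 1959; Karnin, 2016);
- barycentric spanners (Awerbuch and Kleinberg, 2008);
- the confidence levels of MOSS (Audibert and Bubeck, 2009);
- episodes with growth ratio close to one (Azize et al., 2025).

Our synthetic rewards are instances of private sampling (Raskhodnikova et al., 2021; Ghazi et al., 2023; Cheu and Nayak, 2024; Zare Moayedi et al., 2026).

## 2 Background: Bandits, Faces and Privacy

**Bandits.** Let $\mathcal A$ be a set of $K$ actions spanning $\mathbb R^d$. An environment $\nu$ gives each action $a$ a reward distribution $\nu_a$ on $[0,1]$ with mean $\mu_a=\frac12+\langle a,\theta\rangle$, for some $\theta\in\mathbb R^d$. The standard basis gives the usual $K$-armed problem. Write $\mu^*=\max_a\mu_a$ and $\Delta_a=\mu^*-\mu_a$, and let $N_a$ count the pulls of $a$. The regret is $\sum_a\Delta_a\mathbb E_\nu N_a$. The horizon $T$ is known.

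A *face* is a set $G=\arg\max_{a\in\mathcal A}\langle a,u\rangle$, so $\mathcal A$ itself is a face. The *hidden dimension* of $G$ is
$$h(G)=d-\dim\operatorname{span}G .$$
It counts the directions of $\theta$ that cannot be observed by playing in $G$.

Let $R(T,G)$ be the non-private minimax regret with action set $G$. Let $R_M(T,G)\le R(T,G)$ be the same quantity restricted to Bernoulli environments with $|\mu_a-\frac12|\le M/\sqrt T$ on $G$. For $k$ unstructured arms we write $R(T,k)$. For universal constants $c,C>0$,
$$R(T,k)\le C\sqrt{kT}\ \text{ for all }k,\qquad R(T,k)\ge c\sqrt{kT}\ \text{ for }2\le k\le T \tag{1}$$
(Audibert and Bubeck, 2009; Auer et al., 2002).

**Privacy.** We use the adaptive model of Jain et al. (2023).

**Definition 1.** An adversary sees each action and then supplies its reward. In at most one round of its choice, it supplies two rewards, and a hidden bit selects the one that the policy receives. Let $V_0,V_1$ be the two laws of the adversary's coins and the action sequence. The policy is

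- *$(\epsilon,\delta)$-DP* if $V_i(E)\le e^\epsilon V_{1-i}(E)+\delta$ for every event $E$;
- *$\rho$-zCDP* if the Rényi divergences satisfy $D_\alpha(V_i\|V_{1-i})\le\rho\alpha$ for every $\alpha>1$.

Each condition must hold for every adversary and for $i=0,1$.

For $\delta=0$, this is the $\epsilon$-global DP of Azize and Basu (2022). Indeed, once the coins and the actions are fixed, the two reward sequences are fixed and differ in at most one entry. We write $R^{\rm priv}$ for the minimax regret over private policies.

Each notion has a noise scale $\sigma$, a confidence level $\lambda$ and a toll $L$.

| Privacy | $\sigma$ | $\lambda$ | Toll $L$ |
|---|---|---|---|
| $\epsilon$-global DP | $1/\epsilon$ | $\log(\epsilon T)$ | $\lambda/\epsilon$ |
| $(\epsilon,\delta)$-DP | $1/\epsilon$ | $\log\frac{\epsilon}{\delta+1/T}$ | $\lambda/\epsilon$ |
| $\rho$-zCDP | $1/\sqrt\rho$ | $\log(\sqrt\rho\,T)$ | $\sqrt{\lambda/\rho}$ |

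All limits are taken as $T\to\infty$. The privacy parameters may depend on $T$ in any way such that $\epsilon,\rho\le1$ and $\lambda\to\infty$. Then $\sigma=o(L)$ and $L/T\le\lambda e^{-\lambda}\to0$.

## 3 The Exact Minimax Regret of Bandits with DP

**Theorem 1 (Linear and stochastic bandits).** For every fixed $\mathcal A$ and each of the three privacy notions,
$$R^{\rm priv}(T,\mathcal A)=\max_{G\text{ face of }\mathcal A}\Big\{\underbrace{R(T,G)}_{\text{learning}}+\underbrace{h(G)\,L}_{\text{privacy}}\Big\}+o(\sqrt T+L).$$

For $d\ge2$ the error is negligible relative to the maximum. A vertex has $h\ge1$, and the usual two-point argument gives $R(T,\mathcal A)=\Omega(\sqrt T)$.

**Theorem 2 (Many arms).** Consider $\epsilon$-global DP with $\epsilon\le1$. Let $K\ge2$ depend on $T$, with $\epsilon T/K\to\infty$ and $\log K=o(\log^2(T/K))$. Then
$$R^{\rm priv}(T,K)=(1+o(1))\max_{1\le k\le K}\Big\{R(T,k)+(K-k)\frac{\log(\epsilon T/K)}{\epsilon}\Big\}.$$

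The condition on $\log K$ holds, for example, whenever $K\le T^{0.99}$.

**Corollary 1 (Sharp threshold).** Fix $K\ge2$ and let
$$L_c=\min_{1\le k<K}\frac{R(T,K)-R(T,k)}{K-k}.$$
Then $L_c=\Theta(\sqrt T)$, and $R^{\rm priv}(T,K)/R(T,K)\to1$ if and only if $\limsup L/L_c\le1$. Under $\epsilon$-global DP, this condition is
$$\liminf\frac{\epsilon}{\epsilon_c}\ge1,\qquad\text{where}\quad\epsilon_c=\frac{\log T}{2L_c}.$$

*Consequences of Theorems 1 and 2.*

1. *Two arms.* The private minimax regret is $(1+o(1))\max\{R(T,2),L\}$. This settles Example 1.

2. *High privacy.* Suppose that $L/\sqrt T\to\infty$, that $d\ge2$, and that the origin is not a vertex. Then the minimax regret is $(1+o(1))(d-1)L$, whatever the shape and size of $\mathcal A$.

3. *Intermediate regimes.* In a worst-case $K$-armed environment, $k$ arms are nearly tied and the others are clearly inferior. By (1), the maximiser of $R(T,k)-kL$ has order $\min\{K,1+T/L^2\}$. As $L$ varies, the formula therefore passes through $\Omega(\log K)$ different linear pieces.

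The lower bound is proved in the following local form.

**Theorem 3 (Lower bound).** For every face $G$ and every fixed $M$,
$$R^{\rm priv}(T,\mathcal A)\ge R_M(T,G)+h(G)L-o(\sqrt T+L).$$

**Proof Technique.** A private policy can reject an alternative environment with the required confidence only after seeing about $L$ rewards on which the two environments disagree. We choose a chain of faces from $G$ to $\mathcal A$ and give its layers gaps of very different sizes. Each layer that adds a dimension yields one alternative. Actions in inner layers carry no evidence against it, and actions in outer layers are too expensive. That layer must therefore pay its own toll. Meanwhile, the pulls outside $G$ are too few to help with learning inside $G$. Appendices A and B give the details.

## 4 Policies Attaining the Minimax Regret

**Noise.** In this section, every occurrence of $Z$ is a fresh copy of the following variable.

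**Lemma 1.** There is a symmetric $Z$ with $\mathbb EZ^2\le2\sigma^2$ such that adding $Z$ makes any statistic of sensitivity one private. For each fixed $\eta>0$, eventually $\mathbb P(Z>(1+\eta)L)\le2\sigma/T$.

**One Probe per Dimension.** Guessing the gaps with constant confidence has a privacy cost of order $\sigma$, which is negligible. Only the verification of a guess needs high confidence. The next lemma shows that it needs just one costly action per discarded dimension.

Given a face $G$ and an estimate $\hat\theta$, let $\hat a$ maximise $\langle\cdot,\hat\theta\rangle$ on $G$. Put $\hat\Delta_a=\langle\hat a-a,\hat\theta\rangle$ and $\hat\Gamma=\max_{a\in G}\hat\Delta_a$.

**Lemma 2.** There is $C_0\ge1$, depending only on $\mathcal A$, such that the following holds for all sufficiently small $\eta$. If $\hat\Gamma>0$, there are $\gamma\ge\eta^K\hat\Gamma$, a face $G'\subsetneq G$ containing $\hat a$, and a set $P\subseteq G\setminus G'$ of size $h(G')-h(G)$ with two properties.

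(a) $\hat\Delta_a\le\eta\gamma$ on $G'$, and $\hat\Delta_a\ge\gamma$ on $G\setminus G'$.

(b) Put $\omega_a=1/\hat\Delta_a$ on $P$ and $\omega_a=C_0/\gamma$ on $G'$. For every $b\in G\setminus G'$,
$$v_b:=\frac{\hat a-b}{\hat\Delta_b}=\sum_{a\in P\cup G'}c_{ba}\,\omega_a\,a\qquad\text{with }|c_{ba}|\le1.$$

**Synthetic Rewards.** Given a level $\hat m\in[0,1]$ and a block size $q$, pull an arm $n=\lceil(1+\eta)q\rceil$ times. Replace each reward $r$ by a Bernoulli$(r)$ bit, and let $S$ be the sum of these bits. Round
$$\frac q2+q\Big(\frac{S+Z}{n}-\hat m\Big)+\sqrt q\;\mathcal N\Big(0,\ \frac14-\frac qn\hat m(1-\hat m)\Big) \tag{2}$$
to the nearest element of $\{0,\dots,q\}$. Output a uniformly random string of $q$ bits with that many ones. When $\mu_a$ is close to $\hat m$, these bits behave like independent Bernoulli$(\frac12+\mu_a-\hat m)$ rewards.

**Algorithm 1 (Face descent).** The parameters are $\eta,A,M,M'$. Put $s_j=2^{-j}$, and let $J$ be the last index with $s_J\ge M/\sqrt T$.

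*Stage 1.* Start with $G=\mathcal A$. In each phase $j=0,\dots,J$:

1. *Guess.* Pull each $a\in G$ exactly $n_j=\lceil A(s_j^{-2}+\sigma/s_j)\rceil$ times, and set $\tilde\mu_a=(\text{sum of rewards}+Z)/n_j$. Fit $\hat\theta$ to the values $\tilde\mu_a-\frac12$ by least squares. If $\hat\Gamma<s_j$, end the phase.

2. *Verify.* Otherwise apply Lemma 2, and put
$$B_j=(1+7\eta)L+A\log(Ts_j^2)/s_j .$$
Pull each $a\in P\cup G'$ another $\lceil\omega_aB_j\rceil$ times, obtaining fresh empirical means $\bar\mu_a$. Let $W_b=\sum_ac_{ba}\omega_a(\bar\mu_a-\frac12)$. If $\min_bW_b+Z/B_j\ge1-3\eta$, replace $G$ by $G'$.

*Stage 2.* Let $\hat G$ be the final face. If $L\ge M\sqrt T/\eta$, play one action of $\hat G$ until the end. Otherwise:

1. Set $\hat m=\frac12$ if the affine hull of $\hat G$ contains $0$. If it does not, let $\hat m$ be the last estimate $\tilde\mu_a$ of some $a\in\hat G$, clipped to $[0,1]$.
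2. Run, for $T$ virtual rounds, a non-private policy on $\hat G$ that attains $R_{M'}(T,\hat G)$ within $1$. Answer its requests with synthetic bits. When an arm has none left, generate a block of size $q=\lceil\eta T/M'\rceil$ by (2).

The policy stops after $T$ real pulls.

**Theorem 4 (Upper bound).** Algorithm 1 is private. For every sufficiently small $\eta$, there are $A,M,M'$ such that, for all large $T$, its regret in every environment is at most
$$\max_G\{R_{M'}(T,G)+h(G)L\}+C\eta(\sqrt T+L).$$
The constant $C$ depends only on $\mathcal A$.

**An Index Policy for Many Arms.** When $K$ grows, union bounds over the arms would change the constant. We replace Stage 1 by an index policy.

**Algorithm 2 (Sliding-window index).** Let $m=T/K$ and $\eta\le1/5$. Let $H$ be the least integer with $(1+\eta)^{-H}\le\eta$, and let $A=(H+2)\log(1/\eta)$.

The $j$-th episode of an arm has length $\lceil(1+\eta)^j/(\eta\epsilon)\rceil$. At its end, its reward sum is released with Laplace noise of scale $1/\epsilon$. The next episode always goes to an arm of largest index.

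An arm's index is infinite until it has completed $H$ episodes. After $j\ge H$ episodes, let $w_j$ be the total length of its last $H$ episodes, and let $\tilde S_j$ be the sum of their releases. The index is $U_j=(\tilde S_j+\beta(w_j))/w_j$, where
$$\beta(w)=\sqrt w\,\big(\sqrt{\ell(w)}+A\big)+\frac{\ell(w)+A}{(1-\eta)\epsilon},\qquad \ell(w)=\max\{0,\log(m/w)\}.$$

The window contains almost all of the arm's samples but only $H$ noise terms. When the privacy term dominates, this policy alone is asymptotically minimax. Otherwise we run it for a small fraction of the horizon, and pass the frequently pulled arms to a non-private policy (Appendix E).

## 5 Conclusion and Future Works

In the worst case, a private policy pays the non-private cost of learning on one face and one toll for each dimension hidden from that face. The privacy notion affects only the size of the toll.

Our results are asymptotic, and convergence may be slow because $\lambda$ is a logarithm. They express the private regret through the non-private values $R(T,G)$, which we do not compute. We have not treated linear action sets that grow with $T$, Gaussian rewards, an unknown horizon, or Rényi DP of a single fixed order.

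# Appendix

In Appendices B–D, we put $Q=\sqrt T+L$. The constants $c,C>0$ depend only on $\mathcal A$ and may change from line to line. The parameter $\eta$ is small and is held fixed while $T\to\infty$. The $O(\cdot)$ and $o(\cdot)$ terms may depend on all fixed parameters.

## A The Toll

### A.1 Proof of Lemma 1

Under zCDP, take $Z\sim\mathcal N(0,1/(2\rho))$. This noise is $\rho$-zCDP at sensitivity one (Bun and Steinke, 2016), and $\mathbb P(Z>L)\le e^{-\rho L^2}=\sigma/T$.

Under $(\epsilon,\delta)$-DP, take the density proportional to $e^{-\epsilon|z|}$ on
$$|z|\le\frac1\epsilon\log\Big(1+\frac{e^\epsilon-1}{2\delta}\Big),$$
with no truncation if $\delta=0$. This noise is $(\epsilon,\delta)$-DP at sensitivity one (Geng et al., 2020).

If $\delta\ge1/T$, the support lies within $(\lambda+2)/\epsilon$ of zero, which is eventually less than $(1+\eta)L$. If $\delta<1/T$, then $\mathbb P(Z>L)\le e^{-\lambda}\le2\sigma/T$. ∎

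### A.2 Distinguishing Environments with High Confidence

The next lemma combines coupling with group privacy, following Karwa and Vadhan (2018) and Azize et al. (2025).

**Lemma 3.** Suppose that a private policy, two environments $\nu,\nu'$ and a set $E$ of action sequences satisfy $\mathbb P_\nu(E)\to1$ and $\mathbb P_{\nu'}(E)=O(\lambda e^{-\lambda})$. Then
$$\sum_a\mathrm{TV}(\nu_a,\nu'_a)\,\mathbb E_\nu N_a\ge(1-o(1))L .$$

*Proof.* After each action $a$, draw a pair $(r,r')$ from a maximal coupling of $\nu_a$ and $\nu'_a$. Let $D$ count the rounds with $r\ne r'$. In experiment $i$, the policy receives $r'$ in the first $i$ such rounds and $r$ in all other rounds. Consecutive experiments are the two worlds of one adversary in Definition 1.

Fix $\eta\in(0,1)$ and put $k=\lfloor(1-\eta)L\rfloor$. Let $p$ and $p'$ be the probabilities of $E\cap\{D\le k\}$ in experiments $0$ and $k$. Experiment $0$ is the interaction with $\nu$. On $\{D\le k\}$, experiment $k$ agrees with the interaction with $\nu'$. Hence $p'=O(\lambda e^{-\lambda})$.

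Under $(\epsilon,\delta)$-DP, we have $\delta/\epsilon\le e^{-\lambda}$, and iterating the definition gives
$$p\le e^{k\epsilon}(p'+\delta/\epsilon)=O(\lambda e^{-\eta\lambda}).$$

Under zCDP, group privacy bounds the Rényi divergence of order $\alpha$ between the two experiments by $\alpha k^2\rho$ (Bun and Steinke, 2016). Hölder's inequality with $\alpha=1/(1-\eta)$ gives $p\le(e^{(1-\eta)\lambda}p')^{\eta}$.

In both cases $p\to0$, so $\mathbb P_\nu(D>k)\to1$. The sum in the statement equals $\mathbb E_\nu D$, and $\eta$ is arbitrary. ∎

## B Lower Bound on Regret: Proof of Theorem 3

Let $\pi$ be a private policy with worst-case regret $\bar R$. By (1), we may assume $\bar R\le CQ$. In particular, $\bar R=o(T)$.

**Step 1: A Chain of Faces.** The face lattice of a polytope is graded. Thus there is a chain of faces $G=G_0\subset\dots\subset G_p=\mathcal A$ in which each step raises the affine dimension by one. Each step raises the dimension of the linear span by at most one. Call a step *essential* if it does raise it. Exactly $h(G)$ steps are essential.

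For $i<p$, choose $u_i$ whose set of maximisers is $G_i$, and put
$$g_i(a)=\max_{a'\in\mathcal A}\langle a',u_i\rangle-\langle a,u_i\rangle .$$
This affine function vanishes on $G_i$ and is at least $c$ on $\mathcal A\setminus G_i$. Define
$$t_i=\eta^{2(p-i)},\qquad\theta^0=\sum_{i<p}t_iu_i .$$
Under $\theta^0$, the optimal set is $G$, and the gaps are $\Delta^0_a=\sum_it_ig_i(a)$. Consequently,
$$
\begin{aligned}
t_ig_i(a)\le\Delta_a^0&\le(1+C\eta^2)\,t_ig_i(a)&&\text{for }a\in G_{i+1}\setminus G_i,\\
\Delta_a^0&\ge c\,t_i/\eta^2&&\text{for }a\notin G_{i+1}.
\end{aligned}\tag{3}
$$
Let $m_0$ be the common mean on $G$ under $\theta^0$, and put $\kappa=|2m_0-1|\le C\eta^2$. All environments below are Bernoulli. For small $\eta$ and large $T$, their means lie in $[\frac13,\frac23]$.

**Step 2: The Learning Cost inside $G$.** Construct a policy $\pi'$ on $G$ by simulating $\pi$.

- If $\pi$ requests $a\in G$, play $a$. With probability $\kappa$, replace the reward by $\mathbf 1\{m_0>\frac12\}$. Pass the result to $\pi$.
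- If $\pi$ requests $a\notin G$, play a fixed action of $G$. Pass a fresh Bernoulli$(\frac12+\langle a,\theta^0\rangle)$ bit to $\pi$.

By the definition of $R_M$, there is $\vartheta\in\operatorname{span}G$ with $\|\vartheta\|\le CM/\sqrt T$ for which $\pi'$ has regret at least $R_M(T,G)-1$. Let $\nu$ have parameter
$$\theta=\theta^0+(1-\kappa)\vartheta .$$
Its gaps are $\Delta_a=\Delta^0_a+O(T^{-1/2})$. Hence its best action lies in $G$, and
$$\sum_{a\notin G}\mathbb E_\nu N_a=O(\bar R)=o(T). \tag{4}$$

When $\pi'$ faces $\vartheta$, the rewards seen by $\pi$ on $G$ have exactly their laws under $\nu$. Outside $G$, their means differ from those under $\nu$ by $O(T^{-1/2})$. By the chain rule and (4), the KL divergence from the history of $\pi$ under $\nu$ to its simulated history is $o(1)$. By Pinsker's inequality, so is their total variation distance.

Each round costs $\pi'$ at most $2M/\sqrt T$. Exchanging the two laws therefore changes its regret by $o(\sqrt T)$. By (4), the rounds with requests outside $G$ also contribute $o(\sqrt T)$. Gaps within $G$ under $\theta$ are $1-\kappa$ times those under $\vartheta$, so
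$$\sum_{a\in G}\Delta_a\mathbb E_\nu N_a\ge(1-\kappa)R_M(T,G)-o(\sqrt T). \tag{5}$$

**Step 3: One Toll for Each Essential Step.** Suppose that $L\ge\eta\sqrt T$, so $\bar R=O(L)$. Fix an essential step $G_i\subset G_{i+1}$ and an action $b\in G_{i+1}\setminus\operatorname{span}G_i$.

Choose $z$ orthogonal to $G_i$ with $\langle b,z\rangle=g_i(b)$. The affine functions $\langle\cdot,z\rangle$ and $g_i$ agree on $G_i\cup\{b\}$, and hence on $G_{i+1}$. Let $\nu'$ have parameter $\theta+(1+\eta)t_iz$.

The means on $G_i$ are unchanged. By (3), the new mean of $b$ exceeds every mean on $G$ by at least $c\eta t_i$. Let $E$ be the event that at least $T/2$ pulls lie in $G$. Markov's inequality gives $\mathbb P_\nu(E)\to1$ and
$$\mathbb P_{\nu'}(E)=O(\bar R/T)=O(\lambda e^{-\lambda}).$$

By (3), the change in the mean of $a$ is at most $(1+2\eta)\Delta_a$ on $G_{i+1}\setminus G_i$. Outside $G_{i+1}$, it is at most $Ct_i\le C\eta^2\Delta_a$. Lemma 3 now yields
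$$(1-o(1))L\le(1+2\eta)\sum_{a\in G_{i+1}\setminus G_i}\Delta_a\mathbb E_\nu N_a+C\eta^2\bar R. \tag{6}$$

**Step 4: Adding the Costs.** The sums in (5) and (6) run over disjoint sets of actions in the same environment $\nu$. Therefore
$$\bar R\ge R_M(T,G)+h(G)L-C\eta Q-o(Q).$$
If $L<\eta\sqrt T$, this follows from (5) alone. Letting $\eta\to0$ completes the proof. ∎

## C Analysis of Algorithm 1

### C.1 Proof of Lemma 2

At most $K-1$ estimated gaps are positive. One of the $K$ intervals $(\eta^{i+1}\hat\Gamma,\eta^i\hat\Gamma)$, $0\le i<K$, therefore contains none of them. Put $\gamma=\eta^i\hat\Gamma$ and $G'=\{a\in G:\hat\Delta_a\le\eta\gamma\}$. This gives (a).

The projection of $\hat\theta$ onto $\operatorname{span}\{a-a':a,a'\in G'\}$ has norm at most $C\eta\gamma$. The constant is uniform because $\mathcal A$ has finitely many subsets. Subtracting this projection from $\hat\theta$ gives a vector $u$ such that $\langle\cdot,u\rangle$ is constant on $G'$, and
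$$\langle\hat a-b,u\rangle\ge\gamma-C\eta\gamma>0\qquad\text{for }b\in G\setminus G'.$$
Thus $G'$ is a face of $G$, and hence of $\mathcal A$.

Consider the images of the vectors $b/\hat\Delta_b$, for $b\in G\setminus G'$, in the quotient $\operatorname{span}G/\operatorname{span}G'$. Let $P$ index a basis of largest absolute determinant among them, with $P$ empty if the quotient is trivial. By Cramer's rule, every image has coefficients in $[-1,1]$ in this basis.

Since $\hat a\in G'$, each $v_b$ is such a combination plus an element of $\operatorname{span}G'$ of norm at most $C/\gamma$. Expanding that element in a basis chosen from $G'$ proves (b). ∎

### C.2 Accuracy of the Synthetic Rewards

**Lemma 4.** Fix $\eta$ and $y_0$, and let $q\to\infty$ with $\sigma=o(\sqrt q)$. Uniformly over $|\mu_a-\hat m|\le y_0/\sqrt q$, the output of (2) is within total variation $o(1)$ of $q$ independent Bernoulli$(\frac12+\mu_a-\hat m)$ bits.

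*Proof.* It suffices to treat subsequences on which $\hat m\to m_\infty$ and $\sqrt q(\mu_a-\hat m)\to y$. By the Lindeberg central limit theorem,
$$\sqrt q\Big(\frac{S+Z}n-\hat m\Big)\ \Rightarrow\ \mathcal N\Big(y,\frac{m_\infty(1-m_\infty)}{1+\eta}\Big).$$
The contribution of $Z$ vanishes, and the case of zero limiting variance follows from Chebyshev's inequality.

The independent Gaussian in (2) has a positive limiting variance. After adding it, the densities converge pointwise to that of $\mathcal N(y,\frac14)$. Scheffé's lemma gives convergence in total variation.

By the de Moivre–Laplace local limit theorem, rounding $q/2+\sqrt q\,\mathcal N(y,\frac14)$ gives a law within $o(1)$ of $\mathrm{Bin}(q,\frac12+\mu_a-\hat m)$. Finally, conditionally on their sum, i.i.d. bits are uniformly arranged. ∎

### C.3 Proof of Theorem 4

**Step 1: Privacy.** Each reward enters at most one noisy statistic. That statistic is computed from a block whose actions were fixed in advance. The reward sums have sensitivity one. So does $B_j\min_bW_b$, because $|c_{ba}|\omega_aB_j\le\lceil\omega_aB_j\rceil$.

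In Definition 1, the adversary's views therefore have the same law until the block containing the challenged round ends. One private release follows, and everything after it is the same post-processing in both worlds. This proves privacy.

For the regret analysis, we let the algorithm run to completion, even beyond $T$ real pulls. The *local regret* of a pull is its gap to the best action in the current face. The true regret is at most the expected local regret of the first $T$ pulls, plus
$$T\,\mathbb E\Big[\mu^*-\max_{a\in\hat G}\mu_a\Big]. \tag{7}$$

**Step 2: Good Phases.** In this proof, $G_j$ is the face at the start of phase $j$. Put
$$\Gamma(G)=\max_{a,b\in G}(\mu_a-\mu_b),\qquad x_j=\Gamma(G_j)/s_j,\qquad\xi_j=\max_{a\in G_j}|\tilde\mu_a-\mu_a| .$$
Conditionally on the past, $\mathbb E\xi_j\le3Ks_j/\sqrt A$. Least squares is an orthogonal projection, so every fitted difference of means in $G_j$ has error at most $2\sqrt K\xi_j$.

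If a verification occurs, then $\gamma\ge\eta^Ks_j$. Conditionally on the guess, $W_b$ has mean $\langle v_b,\theta\rangle$. For $A$ large enough in terms of $\eta$, Hoeffding's inequality gives
$$\mathbb P\big(|W_b-\langle v_b,\theta\rangle|>\eta\big)\le2\exp\Big(-\frac{2\eta^2\gamma B_j}{KC_0}\Big)\le\frac2{Ts_j^2}. \tag{8}$$

Call a phase *good* if

- $2\sqrt K\xi_j\le\eta^{K+1}s_j$, and
- when a verification occurs, every $W_b$ is within $\eta$ of its mean and its noise satisfies $Z\ge-\eta B_j$.

Choose $A$ large, and then $M$ large. By Markov's inequality, (8) and $\sigma=o(L)$, each phase is eventually bad with conditional probability at most $\eta^{K+1}\le\frac18$. We also require $M\ge e$ and $A\log(M^2)/M\le\eta$. Then
$$B_j\le\bar B:=(1+7\eta)L+\eta\sqrt T .$$

In a good phase with a verification, all fitted differences have error at most $\eta\gamma$. Thus $\langle v_b,\theta\rangle\ge1-\eta$ for every $b$, and the verification succeeds. A good phase with $x_j\ge2$ has $\hat\Gamma\ge s_j$, so it always shrinks the face.

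**Step 3: Controlling the Spread.** Let $u$ count the phases with $x_j\ge2$. Each of them shrinks the face with conditional probability at least $\frac78$. The face can shrink at most $K-1$ times, and a singleton has $x_j=0$. Hence $u$ is dominated by a sum of $K$ independent geometric variables with success probability $\frac78$, and $\mathbb E4^u\le7^K$.

Since $x_0\le1$ and $x_{j+1}\le2x_j$, we have $\max_jx_j\le2^{u+1}$. While the face is unchanged, $x_j$ doubles in each phase. Thus $\sum_jx_j\le2K\max_jx_j$, and
$$\mathbb E\Big[\Big(\sum_jx_j\Big)^2\Big]\le C. \tag{9}$$

**Step 4: Local Regret of Stage 1.** The guess in phase $j$ costs at most $CAx_j(\sqrt T/M+\sigma)$. By (9), the expected total is at most $C\eta\sqrt T+o(L)$.

Any verification costs at most $C\eta^{-K}x_j\bar B$. Multiplying by the conditional probability of a bad phase and using (9), the verifications in bad phases cost at most $C\eta\bar B$ in expectation.

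In a good phase, each $a\in P$ has local gap at most $(1+\eta)\hat\Delta_a$, and each $a\in G'$ has local gap at most $2\eta\gamma$. The verification then costs at most
$$(1+\eta)|P|\bar B+2\eta KC_0\bar B+K .$$
There are fewer than $K$ successful verifications, and their values of $|P|$ sum to $h(\hat G)$. For large $T$, the expected local regret of Stage 1 is therefore at most
$$L\,\mathbb Eh(\hat G)+C\eta Q. \tag{10}$$

**Step 5: Discarding a Best Action.** Suppose that moving to $G'$ would lower the best mean. A best action $b$ of $G_j$ then lies outside $G'$ and has $\langle v_b,\theta\rangle\le0$. The verification can succeed only if the event in (8) occurs, or if
$$Z\ge(1-4\eta)B_j>(1+\eta)L .$$
The best mean falls by at most $x_js_j$. By Lemma 1 and (9), the term (7) is at most
$$T\sum_j\mathbb E[x_j]\,s_j\Big(\frac2{Ts_j^2}+\frac{2\sigma}T\Big)\le C\Big(\frac{\sqrt T}M+\sigma\Big)\le C\eta Q. \tag{11}$$

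**Step 6: Local Regret of Stage 2.** We have $\Gamma(\hat G)\le x_Js_J$ and $s_J<2M/\sqrt T$. By (9),
$$\mathbb E\,\Gamma(\hat G)^2\le CM^2/T. \tag{12}$$
If $L\ge M\sqrt T/\eta$, playing any action of $\hat G$ costs at most $CM\sqrt T\le C\eta L$.

Otherwise $L=O(\sqrt T)$, so $\sigma=o(\sqrt T)$. The shifted means $\frac12+\mu_a-\hat m$ follow a linear model on $\hat G$. This is immediate if $\hat m=\frac12$. If the affine hull of $\hat G$ avoids $0$, some linear functional equals $1$ on $\hat G$, and it absorbs the shift.

Let $Y=\max_{a\in\hat G}|\mu_a-\hat m|$. If $0$ is an affine combination of $\hat G$, then $Y\le C\Gamma(\hat G)$. Otherwise $Y\le\Gamma(\hat G)+\xi_J$. Hence $\mathbb EY\le CM/\sqrt T$.

The event $Y>M'/\sqrt T$ has probability at most $CM/M'$. By (12) and Cauchy–Schwarz, it contributes at most $CM\sqrt T\sqrt{M/M'}$. Choose $M'$ so that this is at most $\eta\sqrt T$.

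Now condition on Stage 1, with $Y\le M'/\sqrt T$. All local gaps are at most $2M'/\sqrt T$, and at most $M'/\eta+K$ blocks are generated. By Lemma 4, the virtual history is within total variation $o(1)$ of an interaction with the shifted Bernoulli environment. The expected virtual regret is thus at most $R_{M'}(T,\hat G)+o(\sqrt T)$.

An action requested $N$ times is really pulled at most $(n/q)N+n$ times. The expected local regret of Stage 2 is therefore at most
$$\frac nq\big(R_{M'}(T,\hat G)+o(\sqrt T)\big)+Kn\frac{2M'}{\sqrt T}\le R_{M'}(T,\hat G)+C\eta\sqrt T .$$

Adding (10) and (11) bounds the total regret by
$$\mathbb E\big[R_{M'}(T,\hat G)+h(\hat G)L\big]+C\eta Q .$$
All estimates are uniform over environments. ∎

## D Proofs of Theorem 1 and Corollary 1

**Proof of Theorem 1.** The upper bound follows from Theorem 4 and $R_{M'}\le R$.

For the lower bound, apply Theorem 4 to each face $G$, viewed as an action set in its own span, with $\epsilon=1$ and $\delta=0$. The toll is then $\log T$. Thus, for some $M$ depending on $\eta$ and all large $T$,
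$$R(T,G)\le\max_{G'\text{ face of }G}R_M(T,G')+C\eta\sqrt T. \tag{13}$$
Every such $G'$ is a face of $\mathcal A$ with $h(G')\ge h(G)$. Apply Theorem 3 to $G'$ and let $\eta\to0$. ∎

**Proof of Corollary 1.** Duplicating an arm shows that $R(T,k)$ is nondecreasing in $k$. We first prove that, for $k<K$, every fixed $M$ and all large $T$,
$$R_M(T,k)\le R(T,k+1)-c\sqrt T, \tag{14}$$
with $c>0$ independent of $M$.

Take a $(k+1)$-armed policy with worst-case regret $\bar R\le R(T,k+1)+1$. Use it on $k$ Bernoulli arms as follows. Choose $I$ uniformly from $\{1,\dots,k\}$. Simulate arm $k+1$ by pulling arm $I$ and multiplying its reward by an independent Bernoulli$(1-T^{-1/2})$ bit. Given $I$, the real regret equals the virtual regret minus $\mu_I\mathbb EN_{k+1}/\sqrt T$.

With probability at least $1/k$, arm $I$ is optimal. In that case, compare the virtual environment with the one in which arm $k+1$ has mean $\mu^*+8\bar R/T$. In the latter, the event $\{N_{k+1}\le T/2\}$ has probability at most $\frac14$. The two means of arm $k+1$ differ by at most $C/\sqrt T$ and eventually lie in $[\frac13,\frac23]$.

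If this event has probability below $\frac34$ in the virtual environment, then $\mathbb EN_{k+1}\ge T/8$. Otherwise, the chain rule and data processing give
$$\mathrm{kl}(\tfrac34,\tfrac14)\le C\,\mathbb EN_{k+1}/T .$$
In both cases $\mathbb EN_{k+1}\ge cT$, which proves (14).

Combining (13), with $\eta$ small, and (14) gives $L_c\ge c\sqrt T$. The reverse bound follows from (1).

By the definition of $L_c$, the maximum in Theorem 1 exceeds $R(T,K)$ by an amount between $(L-L_c)_+$ and $(K-1)(L-L_c)_+$. This proves the first equivalence.

Finally, $\log(\epsilon T)/\epsilon$ decreases in $\epsilon$ when $\epsilon T\ge e$. At $\epsilon=a\epsilon_c$, with $a>0$ fixed, it equals $(1+o(1))L_c/a$. This proves the second equivalence. ∎

## E Many Arms: Proof of Theorem 2

In this appendix,
$$m=T/K,\qquad\lambda=\log(\epsilon m),\qquad L=\lambda/\epsilon,\qquad Q=\sqrt{KT}+KL .$$
The constant $C$ is universal, and $C_\eta$ depends only on $\eta$. By (1), the maximum in Theorem 2 has order $Q$. Also $Q=o(T)$.

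### E.1 Lower Bound

Let $\pi$ be private with worst-case regret $\bar R\le CQ$, and take any $k\le K$. Build a $k$-armed policy by simulating $\pi$. Map real rewards by $r\mapsto\eta+(1-2\eta)r$, and let $K-k$ dummy arms return $0$ without using a real round.

If $\pi$ makes $D$ dummy pulls, spend the remaining $D$ real rounds on a policy with regret at most $C\sqrt{kD}$. Dummy arms have gap at least $\eta$, so $\mathbb ED\le\bar R/\eta$. These rounds therefore cost $o(\sqrt{KT})$.

By the definition of $R(T,k)$, there is an induced environment $\nu$ in which the pulls of non-dummy arms cost $\pi$ at least
$$(1-2\eta)R(T,k)-o(Q).$$
Its best mean satisfies $\mu^*\in[\eta,1-\eta]$. If $KL<\eta\sqrt{KT}$, this bound suffices.

Otherwise, replace a dummy arm $a$ by a Bernoulli$(\mu^*+\eta^2)$ arm. The total variation distance is at most $(1+\eta)\mu^*$. The event $\{N_a\le T/2\}$ has probability $1-o(1)$ under $\nu$, and probability $O(\bar R/T)=O(\lambda e^{-\lambda})$ after the replacement.

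For $\delta=0$, the proof of Lemma 3 uses only $L=\lambda/\epsilon$ and $\lambda\to\infty$. It gives
$$\mu^*\mathbb E_\nu N_a\ge\frac{(1-o(1))L}{1+\eta},$$
uniformly in $a$ and $k$. Summing over the dummy arms yields
$$\bar R\ge R(T,k)+(K-k)L-C\eta Q-o(Q).\qquad∎$$

### E.2 Synthetic Rewards with Polynomially Small Error

Many arms require a more accurate version of Lemma 4. We use binomial noise (Dwork et al., 2006), obtained by thinning real samples.

**Lemma 5.** Let $1/T\le\epsilon\le1$. For some $w\le C\log(T)/(\eta\epsilon^2)$ and every $q$, there is an $\epsilon$-DP map from $q+w$ bits to $q$ bits with the following property. If the inputs are i.i.d. Bernoulli$(p)$ with $p\in[\eta,1-\eta]$, the output is within total variation $CT^{-3}$ of $q$ i.i.d. Bernoulli$(p)$ bits.

*Proof.* Put $u=\lceil C\log(T)/\epsilon^2\rceil$ and $t=\lfloor\epsilon u/8\rfloor$. On $[u-t,u+t]$, consecutive probabilities of $\mathrm{Bin}(2u,\frac12)$ differ by a factor of at most
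$$\frac{1+\epsilon/8}{1-\epsilon/8}\le e^{\epsilon/2}.$$
Extend these probabilities to $\mathbb Z$ with geometric tails of ratio $e^{-\epsilon/2}$, and normalise. The resulting law $\Lambda$ changes by a factor of at most $e^{\epsilon/2}$ under a unit shift. By Hoeffding's inequality, its distance from the binomial law is at most $2e^{-t^2/u}(1+2/\epsilon)\le T^{-3}$.

Let $w=\lceil4u/\eta\rceil$. For $x\in\{0,1\}$, let $F_x$ count the occurrences of $x$ among the first $q$ inputs, and let $F'_x$ count them among the last $w$. With independent noise, compute
$$F_x+\Lambda+\mathrm{Bin}\big((F'_x-2u)_+,\tfrac12\big).$$
Arrange this many copies of each $x$ in uniformly random order, and output the first $q$. If a count is negative or the total is less than $q$, output zeros.

Changing one input changes either each $F_x$ or each $F'_x$ by one. For each $x$, this either shifts the noisy count by one or adds or removes at most one fair bit. Both operations change its probabilities by a factor of at most $e^{\epsilon/2}$. The map is therefore $\epsilon$-DP.

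By a Chernoff bound, both $F'_x$ are at least $2u$ except with probability $2e^{-u/2}$. Suppose that this holds and that $\Lambda$ is replaced by $\mathrm{Bin}(2u,\frac12)$. The procedure then keeps the first $q$ inputs, keeps each other input with probability $\frac12$, and shuffles. This selection ignores the input values, so it produces i.i.d. bits. ∎

### E.3 Upper Bound

Algorithm 2 is private by the argument of Appendix C.3, Step 1. Let $n_j$ now denote the total length of an arm's first $j$ episodes. Summing geometric series gives, for $j\ge H$,
$$1-\eta\le\frac{w_j\,\eta^2\epsilon}{(1+\eta)^{j+1}}\le1+\eta,\qquad n_{j+1}\le(1+4\eta)w_j,\qquad n_H\le C_\eta/\epsilon. \tag{15}$$
In particular, $w_j\ge1/\epsilon$, so $\ell(w_j)\le\lambda$.

**Step 1: Optimism.** Fix an optimal arm $a^*$, and draw all its rewards and noises in advance. A Laplace variable $Z$ of scale $1/\epsilon$ satisfies $\mathbb Ee^{(1-\eta)\epsilon Z}\le1/\eta$. Apply Hoeffding's inequality to the rewards and a Chernoff bound to the $H$ noises. Since $e^{-A}\eta^{-H}=\eta^2$, for $x\ge0$ we obtain
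$$\mathbb P\big(U_j<\mu^*+w_j^{-1/2}-x\big)\le\eta^2\min\{1,w_j/m\}\big(e^{-w_jx^2/2}+e^{-\epsilon w_jx/4}\big). \tag{16}$$

Let $\zeta=(\mu^*-\inf_jU_j)_+$. Integrate (16) over $x$ and sum over $j$. By (15), at most $C\lambda/\eta$ windows have $w_j\le m$, and the remaining sums are geometric. Hence
$$T\,\mathbb E\zeta\le C\eta T\Big(\frac1{\sqrt m}+\frac\lambda{\epsilon m}\Big)=C\eta Q. \tag{17}$$

**Step 2: A Pathwise Inequality.** Run Algorithm 2 for $T_1\le T$ rounds. For an arm with $N_a>n_H$, let $w(a)$ be the window length of the index that started its last episode. By (15), $w(a)\le N_a\le(1+4\eta)w(a)$. Define
$$X_a=2\max_{n\le N_a}\Big|\sum_{i\le n}(r_{a,i}-\mu_a)\Big|+H\max_j|Z_{a,j}|,$$
where $r_{a,i}$ are its rewards and $Z_{a,j}$ are the noises of its completed episodes.

If that index was at least $\mu^*+y$, then
$$(\Delta_a+y)N_a\le(1+4\eta)\big(X_a+\beta(w(a))\big). \tag{18}$$
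The choice $y=-\zeta$ is always valid.

Let $Y$ be the sum over these arms of
$$X_a+\beta(w(a))-\frac{\ell(w(a))}{(1-\eta)\epsilon}.$$
We bound its $L^2$ norm with three observations.

- By Doob's inequality, the first term of $X_a$ has $L^2$ norm at most $2\sqrt{\mathbb EN_a}$.
- Arm $a$ completes at most $C_\eta\log(2+\epsilon N_a)$ episodes. Bounding the largest squared noise by the sum of squares, the second term has $L^2$ norm at most $C_\eta\sqrt{\log(2+\epsilon\mathbb EN_a)}/\epsilon$.
- For every $w$, we have $\sqrt{w\ell(w)}\le(wm)^{1/4}$.

Concavity and $\sum_aN_a=T_1$ give
$$\|Y\|_2\le C_\eta(T_1/T)^{1/4}\sqrt{KT}+C_\eta K\sqrt\lambda/\epsilon. \tag{19}$$
By (15), (17) and (18), the regret of these $T_1$ rounds is eventually at most
$$C\eta Q+2\,\mathbb EY+\frac1\epsilon\,\mathbb E\sum_{a\ne a^*:\,N_a>n_H}\ell(w(a)). \tag{20}$$

By passing to subsequences, it suffices to consider two cases.

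**Step 3: The Case $\sqrt{KT}=o(KL)$.** Take $T_1=T$. Then $\mathbb EY=o(Q)$, and (20) is at most $(K-1)L+C\eta Q+o(Q)$, as required.

**Step 4: Screening when $KL=O(\sqrt{KT})$.** Take $T_1=\lceil\alpha T\rceil$. By (19), we can choose the constant $\alpha>0$ so that eventually $\|Y\|_2\le\eta\sqrt{KT}$. Keep the arms
$$S=\{a:N_a\ge\chi m\},$$
where $0<\chi\le\alpha/2$ is a constant chosen below. These arms account for at least $T_1/2$ pulls. Eventually, each has $N_a>n_H$ and $\ell(w(a))\le\log(2/\chi)$.

By (20), the screening regret is at most
$$L\,\mathbb E[K-|S|]+C\eta Q. \tag{21}$$
Since each retained arm was pulled at least $\chi m$ times, this also gives
$$\mathbb E\sum_{a\in S}\Delta_a\le\frac{CQ}{\chi m}. \tag{22}$$

It remains to show that $S$ contains a nearly optimal arm. Put $Y'=2\sum_{a\in S}(X_a+\beta(w(a)))$. Since $K/\epsilon=o(\sqrt{KT})$, eventually $\|Y'\|_2\le\sqrt{KT}$.

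By (16), except with probability $C\chi$, every index of $a^*$ with $w_j\le\chi m$ is at least $\mu^*+(\chi m)^{-1/2}$. If this holds and $a^*\notin S$, then (18) applies with $y=(\chi m)^{-1/2}$. Summing over $S$ gives $Y'\ge T_1/(2\sqrt{\chi m})$. By Markov's inequality,
$$\mathbb P(a^*\notin S)\le C\sqrt\chi/\alpha .$$

Summing (18) with $y=-\zeta$ gives $\min_{a\in S}\Delta_a\le\zeta+2Y'/T_1$. The minimum is zero when $a^*\in S$. By (17) and Cauchy–Schwarz,
$$T\,\mathbb E\min_{a\in S}\Delta_a\le C\eta Q+\frac2\alpha\|Y'\|_2\sqrt{\mathbb P(a^*\notin S)}\le C\eta Q, \tag{23}$$
provided that $\chi$ is small enough in terms of $\alpha$ and $\eta$.

**Step 5: Learning on the Retained Arms.** Replace each new reward $r$ by a Bernoulli$(\eta+(1-2\eta)r)$ bit. Run, for $T$ virtual rounds, a policy on $S$ that attains $R(T,|S|)$ within $1$. Feed it blocks from Lemma 5 with $q=\lceil w/\eta\rceil$, and stop after $T$ real rounds in total. The blocks are disjoint, so the combined policy is private.

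At most $T$ blocks are used, so their total variation errors add $O(1)$ to the regret. An arm requested $N$ times is really pulled at most $(1+\eta)N+q+w$ times. Relative to the best arm in $S$, the expected regret is therefore at most
$$\frac{1+\eta}{1-2\eta}\,\mathbb ER(T,|S|)+(q+w)\,\mathbb E\sum_{a\in S}\Delta_a+O(1).$$

By (22), the middle term is $O(Q\log(T)/(\epsilon^2m))$. The assumption $KL=O(\sqrt{KT})$ gives $\epsilon^2m=\Omega(\lambda^2)$, and hence eventually $\lambda\ge\frac12\log m$. By hypothesis, $\log T=\log K+\log m=o(\log^2m)$. The middle term is thus $o(Q)$.

Adding (21) and (23), the total regret is at most
$$\mathbb E\big[R(T,|S|)+(K-|S|)L\big]+C\eta Q+o(Q).$$
Bounding the expectation by the maximum over $k$ and letting $\eta\to0$ proves Theorem 2. ∎
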